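# Exact Prescribed-Time Seeking of a Repulsive Source by a Unicycle under Locally Bounded Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todorovski and Krstić showed that a unicycle measuring only the strength of a signal can be brought near a repulsive source in a prescribed time $T$. Their guarantee is semiglobal and practical, and under repulsion it is limited to fields with quadratic bounds. We give a feedback that reaches the source exactly at time $T$ from every initial position. It works for every $C^1$ field with one critical point and compact superlevel sets, and for every locally bounded drift. It uses noise-free measurements and a floor, which is any number between the infimum of the field and the first reading. For $C^2$ fields with a power-law peak, the forward velocity can be made to diverge as slowly as desired. If the field is also smooth and the order of its peak is known, the angular velocity can simultaneously be kept $O((T-t)^{-1-\varepsilon})$. We prove matching lower bounds for deterministic seekers that face bounded measurable drift and an unknown peak value. The forward velocity must be unbounded on every run, and if it grows subpolynomially, the exponent $1$ of the angular velocity cannot be lowered.

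## 1. Introduction

In source seeking, a vehicle without position information must find the maximizer of a scalar field from the values it measures along its path. The task is harder when an unknown drift pushes the vehicle away from the source and the search has a deadline. This paper shows that a unicycle can nevertheless reach the source exactly in prescribed time (PT), and it determines how fast the inputs must grow for this.

*1.1. Motivation:* Todorovski and Krstić [1] treat $C^2$ fields whose distance from the peak value is globally comparable to $\|x-x^*\|^{2\kappa}$, with corresponding bounds on the gradient. Their main theorem gives semiglobal practical PT stability when there is no drift, or when $\kappa=1$ and the drift is $E\nabla F$ for a constant matrix $E$. The dither frequency must be large and the filter time constant small, relative to unknown thresholds. Nonvanishing drift is treated for the averaged model only. The forward velocity and the nominal turning rate grow like $(T-t)^{-2}$.

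*1.2. Literature review:* Extremum seeking (ES) was applied to unicycles through the forward velocity in [2] and through the angular velocity in [3,4,5]. The design in [1] combines the steering law of [5] with the time-varying gains of [6].

Yilmaz, Diagne and Krstić [7,8] removed the residual error of PT ES by shrinking the dither while raising the gain. The result in [7] is local, has bounded inputs, and concerns nondegenerate extrema. The results in [8] cover flat and moving extrema of convex maps with a directly actuated argument, and include an exponentially convergent unicycle design. Both papers rely on averaging and need a sufficiently high probing frequency. Suttner [9] obtains asymptotic convergence with adaptively growing dither. Recently, Yang, Dong and Zhou [10] proved semiglobal practical convergence over an infinite horizon for a reversing unicycle, in $C^2$ fields with one nondegenerate critical point and compact superlevel sets. Limits of PT regulation are studied in [11], for gain growth, and in [12], for measurement noise.

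Our design borrows several ideas. Steering by a washout-filtered measurement comes from [3,5], and saturated steering by the rate of change of the signal is close to [13]. Regulating the speed by the measurement appears in [14]. The shrinking dither is the idea of [7,8]. A gain that diverges at an output boundary is the principle of funnel control [15]. Barrier functions are used for practically safe ES in [16].

*1.3. Contribution:* We prove three results for the actual closed loop, without averaging or singular perturbation.

- Theorem 1 gives global and exact PT convergence for $C^1$ fields with one critical point and compact superlevel sets. The drift need only be locally bounded, so the uncontrolled vehicle may escape in finite time. No gain or frequency has to exceed a threshold, and the signal stays above the user's floor.
- Theorem 2 gives a convergence rate and input bounds for $C^2$ fields with a power-law peak of any order $2\kappa$.
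- Theorem 3 gives lower bounds for all deterministic seekers that reject bounded measurable drift without knowing the peak value. They match the growth of our forward velocity and, for smooth fields with known $\kappa$, the exponent of our angular velocity.

To our knowledge, exact PT source seeking by a unicycle under an unknown nonvanishing drift has not been established before. Our feedback differs from that of [1], and Section 6 shows that it must.

*1.4. Organization and notation:* Section 2 contains preliminaries, Section 3 the problem and Section 4 the design. The results are stated and proved in Section 5 and discussed in Section 6. The initial time is $0$. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$, and
$$e(\theta)=(\cos\theta,\sin\theta)^\top,\qquad e_\perp(\theta)=(-\sin\theta,\cos\theta)^\top,\qquad \nu(t)=1-t/T .$$
Differential relations hold almost everywhere.

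## 2. Preliminaries

*2.1. Schedules:* A *speed schedule* is a locally Lipschitz, nonincreasing function $\chi:(0,1]\to[1,\infty)$ with $\chi(s)\to\infty$ as $s\to0$. It may diverge arbitrarily slowly.

A *radius schedule of order* $p>1$ is a $C^1$ function $\varphi:(0,1]\to(0,1]$ with $\varphi(0^+)=0$ and
$$0\le \frac{d\varphi}{ds}\le \text{const}\cdot\varphi^{\,q},\qquad q:=1-\frac1p .\tag{1}$$
Then $\varphi^{1/p}$ is Lipschitz and $\varphi(s)\le\text{const}\cdot s^p$. The function $s^p$ has order $p$, and $\exp(-1/s)$ has every order.

*2.2. A bound for first-order filters:*

**Lemma 1.** *Let $w\ge0$ and $\Lambda>0$ be locally absolutely continuous, with $\mu w'\le-w+k\Lambda$ and $|\Lambda'|\le\Lambda/(2\mu)$ for constants $\mu,k>0$. Then $w/\Lambda$ never exceeds the larger of its initial value and $2k$.*

This follows from $\mu(w/\Lambda)'\le -w/(2\Lambda)+k$.

## 3. Problem Statement

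As in [1], the vehicle is
$$\dot x=f(t,x)+u_1e(\theta),\qquad \dot\theta=u_2,\qquad y=F(x),\tag{2}$$
with position $x\in\mathbb R^2$ and heading $\theta\in\mathbb R$. The field $F$ and the drift $f$ are unknown, and only $y$ is measured.

**Assumption 1.** $F\in C^1(\mathbb R^2)$ has exactly one critical point $x^*$, and $\{F\ge b\}$ is compact for every $b>\inf F$, where $\inf F=-\infty$ is allowed.

It follows that $x^*$ is the unique maximizer and that the infimum is not attained. We put $F^*=F(x^*)$.

**Assumption 2.** $f$ is measurable in $t$, continuous in $x$, and bounded on $[0,T)\times K$ for every compact set $K$.

These assumptions include all fields and both drift classes of [1]. The next one is needed only for rates and input bounds. Its number $m$ is a parameter of the feedback.

**Assumption 3.** $F\in C^2(\mathbb R^2)$, $\kappa\in\mathbb N$ and $1\le m\le2\kappa-1$. On a punctured neighborhood of $x^*$, the ratios
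$$\frac{F^*-F(x)}{\|x-x^*\|^{2\kappa}},\qquad \frac{\|\nabla F(x)\|}{\|x-x^*\|^{2\kappa-1}}$$
lie between positive constants, and $\|\nabla^2F(x)\|\le\text{const}\cdot\|\nabla F(x)\|^{1-1/m}$.

For $m=1$ the Hessian condition is automatic, and Assumption 3 is a local version of the assumption in [1]. If $F$ is $C^{2\kappa}$ near $x^*$, the first ratio and Taylor's theorem give $\nabla^2F=O(\|x-x^*\|^{2\kappa-2})$, a bound also used in [8]. In that case $m=2\kappa-1$ is allowed.

The user selects a *floor* $b$ with
$$\inf F<b<y(0).\tag{3}$$
If $F\to-\infty$ at infinity, as in [1], then $b=y(0)-\Delta$ works for any $\Delta>0$. If $F$ is positive and decays to zero, then $b=y(0)/2$ works.

The objective is to keep $y>b$ and to achieve $x(t)\to x^*$ as $t\to T$.

## 4. PT Source Seeking Design

Choose any $\mu>0$, any $m\ge1$, a speed schedule $\chi$, and a radius schedule $\varphi$ of order $p>1$. Define
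$$\lambda=\min\{\nu(t),\,y-b\},\qquad r=\varphi(\lambda),\qquad \eta=y-z,\qquad \sigma=\tfrac12\operatorname{sat}\!\big(\eta/r^{m+1}\big).$$
The feedback is
$$\begin{aligned}
u_1&=\chi(\lambda)+\frac{A}{r^{m+1}}, &\qquad u_2&=\frac{u_1}{r}\,(1-\sigma),\\
\mu\dot z&=u_2\,\eta, &\qquad \mu\dot A&=u_2\,(|\eta|-A),
\end{aligned}\tag{4}$$
with any $z(0)\in\mathbb R$ and $A(0)\ge0$.

The vehicle drives forward along loops of radius about $r$. It turns more slowly while the washout signal $\eta$ is positive, so the loops move uphill. The margin $\lambda$ becomes small near the deadline and near the floor. In either case the loops tighten and the speed rises above the drift. The state $A$ records the amplitude of $\eta$ and supplies extra speed where the field is steep.

Solutions are understood in the sense of Carathéodory in the region $t<T$, $y>b$. They exist locally. The results below hold for every maximal solution.

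## 5. PT Convergence Analysis

To express uniformity, fix $b_0>\inf F$ and $N\ge1$, put $K=\{F\ge b_0\}$, and consider all data with
$$b_0\le b\le y(0)-\tfrac1N,\qquad |z(0)|\le N,\qquad 0\le A(0)\le N,\qquad \|f\|\le N\ \text{ on }[0,T)\times K.\tag{5}$$
Every admissible choice of data satisfies (5) for some $b_0$ and $N$, and the feedback uses neither number. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $F$, $T$, the design parameters, $b_0$ and $N$.

**Theorem 1 (Global exact PT seeking).** *Let Assumptions 1 and 2 and condition (3) hold. Every maximal solution of (2), (4) exists on $[0,T)$ and satisfies*

i. *$y(t)\ge b+c$ for all $t\in[0,T)$;*

ii. *$x(t)\to x^*$ and $y(t)-z(t)\to0$ as $t\to T$, uniformly over the data (5).*

**Theorem 2 (Rate and input growth).** *Suppose in addition that Assumption 3 holds and $pm>2\kappa-1$. Then, for all $t\in[0,T)$,*
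$$\|x-x^*\|\le C\varphi(\nu)^{\frac{m}{2\kappa-1}},\qquad \chi(\nu)\le u_1\le\chi(\nu)+C,\qquad 0<u_2\le C\,\frac{\chi(\nu)}{\varphi(\nu)}.\tag{6}$$
*In particular, (6) holds in these two cases:*

i. *$m=1$ and $\varphi(s)=\exp(-1/s)$, for every $\kappa$, which need not be known;*

ii. *$m=2\kappa-1$ and $\varphi(s)=s^p$ with any $p>1$, if $F$ is $C^{2\kappa}$ near $x^*$.*

For the lower bounds, fix $\kappa\in\mathbb N$. Consider the fields $F_P(x)=P-\|x\|^{2\kappa}$ with unknown $P\in\mathbb R$, and bounded measurable drifts $f=d(t)$. An *exact seeker* is a deterministic causal rule that computes $u_1,u_2$ from the record of $y$, and possibly of $\theta$, and that has the following properties for all $P$, $d$, $x(0)$ and $\theta(0)$:

- the closed loop has a unique solution on $[0,T)$, with locally bounded inputs;
- the solution and the inputs on $[0,t]$ depend on $d$ only through its restriction to $[0,t]$;
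- $x(t)\to0$ as $t\to T$.

Reversing is allowed. The feedback (4), with $b=y(0)-1$, $z(0)=y(0)$ and $A(0)=0$, is an exact seeker by Theorem 1. Uniqueness holds for it because the right-hand side is then locally Lipschitz in the state.

**Theorem 3 (Unavoidable input growth).** *Every exact seeker has the following properties.*

i. *The input $u_1$ is essentially unbounded on $[0,T)$ along every solution, even when $d\equiv0$.*

ii. *Let $\gamma_1,\gamma_2\ge0$ with $\gamma_1+\gamma_2<1$. For all $P$, $x(0)$, $\theta(0)$ and $D>0$, there is a drift with $\|d\|\le D$ for which $\nu^{\gamma_1}|u_1|+\nu^{\gamma_2}|u_2|$ is essentially unbounded on $[0,T)$.*

**Proposition 1 (Clipped gains).** *In (4), replace $\nu$ by $\max\{\nu,\nu_{\min}\}$ with $\nu_{\min}\in(0,1)$. Let Assumptions 1 and 2 and the bounds (5) hold, with $[0,\infty)$ in place of $[0,T)$. Then solutions exist for all $t\ge0$, the inputs are bounded, and $y\ge b+c$. For each $\varepsilon>0$ there is $\bar\nu>0$, uniform over (5), such that $\nu_{\min}\le\bar\nu$ implies $\|x(t)-x^*\|\le\varepsilon$ for all $t\ge T$.*

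**Proof of Theorem 1.** Take a maximal solution on $[0,t_{\max})$, and note that $x\in K$ on this interval. Write $g=\|\nabla F(x)\|$ and $V=F^*-y$.

**Step 1.** *Heading as the time variable.* The last equation of (4) keeps $A\ge0$. Hence $u_1\ge1$ and $u_2\ge1/(2r)$, and we may use $\theta$ as the independent variable. A prime denotes $d/d\theta$. With $R=r/(1-\sigma)\in[2r/3,2r]$,
$$t'=\frac R{u_1},\qquad x'=R\Big(e+\frac f{u_1}\Big),\qquad \eta'=y'-\frac\eta\mu,\qquad \mu A'=|\eta|-A.\tag{7}$$
Since $\mu z'=y-z$ and $y$ is bounded, we have $|z|+|\eta|+A\le C$. From (7), the definition of $\lambda$, and (1),
$$\|x'\|\le Cr,\qquad |y'|\le Crg\le Cr,\qquad |\lambda'|\le Cr\le C\lambda,\qquad |r'|\le Cr^{1+q}\le Cr.\tag{8}$$

The ratio $w=|\eta|/r$ satisfies $w'\le-w/\mu+C+Cr^qw$. Here $r^qw=|\eta|^qw^{1/p}\le Cw^{1/p}$, so $w'<0$ whenever $w$ is large. Initially $r\ge\varphi(1/N)$, so $w\le C$ initially. Therefore
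$$|\eta|\le Cr.\tag{9}$$

A *window* is a closed $\theta$-interval of length at most $3\pi$ on which the solution is defined. It is *full* if its length is $3\pi$. By (8), the values of $r$ on a window differ by at most a constant factor, and so do those of $\lambda$.

Let $\xi=x+re_\perp(\theta)$ be the nominal center of the loop. There is a constant $C_1$ such that, on any window containing a point $\theta_1$, both $x$ and $\xi$ stay in the closed disk $\mathbb D(\theta_1)$ with center $x(\theta_1)$ and radius $C_1r(\theta_1)$. Put
$$\Omega(\theta_1)=r(\theta_1)^m+\max_{X,Y\in\mathbb D(\theta_1)}\|\nabla F(X)-\nabla F(Y)\|.$$
For $\delta\in(0,\frac12]$, call $\theta_1$, and the corresponding time, *$\delta$-regular* if
$$\lambda(\theta_1)\le\delta\qquad\text{and}\qquad\Omega(\theta_1)\le\delta\,g(\theta_1).\tag{10}$$
In that case $\|\nabla F\|$ lies between $\frac12g(\theta_1)$ and $\frac32g(\theta_1)$ on $\mathbb D(\theta_1)$.

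**Step 2.** *A storage function.* Let $\Phi(s)=\frac12\int_0^s\operatorname{sat}$, so that
$$0\le\Phi(s)\le\tfrac12|s|,\qquad \big|\Phi(s)-\tfrac s2\operatorname{sat}(s)\big|\le\tfrac14 .$$
With $\ell=r^{m+1}$, define
$$W=F(\xi)-\ell\,\Phi(\eta/\ell).$$
Since $R-r=R\sigma$, equation (7) gives
$$\xi'=R\sigma e+\frac{Rf}{u_1}+r'e_\perp,\qquad \xi'-\sigma x'=\frac{rf}{u_1}+r'e_\perp .$$
Moreover,
$$\big(\ell\,\Phi(\eta/\ell)\big)'=\sigma\nabla F(x)^\top x'-\frac{\sigma\eta}\mu+\rho,\qquad |\rho|\le\tfrac14|\ell'|\le Cr^{m+1}.$$
Subtracting, we obtain
$$W'=\frac{\sigma\eta}\mu+\big(\nabla F(\xi)-\nabla F(x)\big)^\top\xi'+\nabla F(x)^\top\Big(\frac{rf}{u_1}+r'e_\perp\Big)-\rho.\tag{11}$$
The oscillating term $R\sigma\nabla F(x)^\top e$ has cancelled, and the first term satisfies $\sigma\eta\ge\frac12(|\eta|-r^{m+1})$.

**Step 3.** *Progress over a full window.* Let $I$ be a full window containing a $\delta$-regular point $\theta_1$. A subscript $1$ denotes values at $\theta_1$. In this step, $o(1)$ denotes a bound that tends to zero with $\delta$, uniformly over (5).

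On $I$ we have $\lambda\le C\delta$, so $1/u_1+r^q=o(1)$. Also $\|\xi'\|\le Cr$. Thus (8), (10) and (11) give
$$W'\ge\frac{|\eta|}{2\mu}-o(1)\,r_1g_1\quad\text{on }I.\tag{12}$$

Write $\nabla F(x(\theta_1))=g_1e(\phi)$. Since $I$ has length $3\pi$, we can choose $\phi$ modulo $2\pi$ so that $J=[\phi-\frac\pi2,\phi+\frac\pi2]\subset I$. The function $\psi=\cos(\theta-\phi)$ is nonnegative on $J$ and vanishes at its endpoints. By (7) and (10),
$$y'\ge Rg_1\psi-o(1)\,r_1g_1\ge\big(c\psi-o(1)\big)r_1g_1\quad\text{on }J.$$
Multiplying by $\psi$, using $y'=\eta'+\eta/\mu$ and integrating by parts, we find
$$\big(c-o(1)\big)r_1g_1\le\int_J\psi y'\,d\theta=\int_J\eta\Big(\frac\psi\mu-\psi'\Big)d\theta\le\Big(1+\frac1\mu\Big)\int_I|\eta|\,d\theta .$$
Together with (12), this shows that there is $\delta_0\in(0,\frac12]$ such that, for $\delta=\delta_0$,
$$\int_I|\eta|\,d\theta\ge c\,r_1g_1,\qquad W(\max I)-W(\min I)\ge c\,r_1g_1.\tag{13}$$
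From now on, *regular* means $\delta_0$-regular.

**Step 4.** *The ascent inequality.* Put $\mathcal E=|\eta|+rg$, so that $\mathcal E\le Cr$ by (9). We claim that if every time in $[t_1,t_2]$ is regular, then
$$V(t_2)\le V(t_1)+C\big(\mathcal E(t_1)+\mathcal E(t_2)\big)-c\int_{t_1}^{t_2}g\,u_1\,dt.\tag{14}$$

Cut $[\theta(t_1),\theta(t_2)]$ from the left into full windows and a last window $[\bar\theta,\theta(t_2)]$. The values of $rg$ on each of these windows are comparable. By (13), $W$ therefore increases by at least $c\int rg\,d\theta$ over each full window. At regular points,
$$y-\tfrac32rg-\tfrac12|\eta|\le W\le y+\tfrac32rg .$$
Summing over the full windows gives
$$y(\bar\theta)-y(t_1)\ge c\int_{\theta(t_1)}^{\bar\theta}rg\,d\theta-C\mathcal E(t_1)-C\,r(\bar\theta)g(\bar\theta).$$
On the last window, both $rg$ and $|y'|$ are at most $C\mathcal E(t_2)$. Finally, $r\,d\theta=(1-\sigma)u_1\,dt\ge\frac12u_1\,dt$. This proves (14).

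Next, let $\theta_1\ge\theta(0)+3\pi$ be regular. By (7) and (13),
$$A(\theta_1)\ge\frac{\exp(-3\pi/\mu)}\mu\int_{\theta_1-3\pi}^{\theta_1}|\eta|\,d\theta\ge c\,r_1g_1 .$$
Consequently,
$$u_1\ge1+c\,g/r^m\quad\text{at regular points with }\theta\ge\theta(0)+3\pi.\tag{15}$$

We also need a test for regularity. For $\varepsilon>0$, the gradient is bounded below on $K\cap\{F\le F^*-\varepsilon\}$ by some $g_\varepsilon>0$. Since $\nabla F$ is uniformly continuous on bounded sets, there is $\lambda_\varepsilon>0$ such that
$$V\ge\varepsilon\ \text{ and }\ \lambda\le\lambda_\varepsilon\quad\Longrightarrow\quad\text{the point is regular}.\tag{16}$$

**Step 5.** *The floor and existence on $[0,T)$.* Let $0<h<1/(4N)$, and suppose that $y$ first reaches $b+h$ at time $t_2$. Let $t_1<t_2$ be the last earlier time at which $y=b+2h$.

On $[t_1,t_2]$ we have $\lambda\le2h$ and $r\le Ch^p$. We also have $V\ge1/(2N)$ there, because $F^*\ge b+1/N$. For small $h$, (16) makes this interval regular, and (14) gives
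$$h=V(t_2)-V(t_1)\le Ch^p .$$
Since $p>1$, this is false for a sufficiently small $h$, which can be chosen uniformly over (5). Hence $y>b+h$ on $[0,t_{\max})$.

If $t_{\max}<T$, then $\lambda\ge\min\{\nu(t_{\max}),h\}>0$. All derivatives in (2), (4) are then bounded, so the solution has a limit in the region $t<T$, $y>b$ and can be continued. Thus $t_{\max}=T$, and part i follows.

**Step 6.** *Convergence.* We have $\dot\theta\ge1/(2r)\ge c\nu^{-p}$, which is not integrable on $[0,T)$. Hence there is $t_*<T$, uniform over (5), such that $\theta\ge\theta(0)+3\pi$ and $\lambda=\nu$ for $t\ge t_*$.

Fix $\varepsilon>0$. Choose $t_\varepsilon\in[t_*,T)$ so that from $t_\varepsilon$ on we have $\lambda\le\lambda_\varepsilon$ and the error term in (14) is at most $\varepsilon$. If $V\ge\varepsilon$ throughout $[t_\varepsilon,t]$, then (14)–(16) give
$$c\,g_\varepsilon^2\int_{t_\varepsilon}^t\nu(s)^{-pm}\,ds\le F^*-b_0+\varepsilon .$$
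Since $pm>1$, this fails at some time $t=\bar t_\varepsilon<T$ that is uniform over (5). So $V<\varepsilon$ at some time in $[t_\varepsilon,\bar t_\varepsilon]$.

Any later interval on which $V\ge\varepsilon$ starts at $V=\varepsilon$, and (14) gives $V\le2\varepsilon$ on it. Hence $V\le2\varepsilon$ on $[\bar t_\varepsilon,T)$. As $x^*$ is the only maximizer in the compact set $K$, we get $x\to x^*$ uniformly. Finally, (9) gives $\eta\to0$ uniformly. Q.E.D.

**Proof of Theorem 2.** Put $\alpha=1-1/(2\kappa)$. We use the estimates above and increase $t_*<T$ finitely many times, always uniformly over (5). For $t\ge t_*$, the radius $r=\varphi(\nu)$ is nonincreasing.

**Step 1.** *Sharper local estimates.* Let $B$ be a closed disk containing the $C_1$-neighborhood of $K$. By compactness, the bounds of Assumption 3 hold on all of $B$, with other constants. In particular,
$$cV^\alpha\le g\le CV^\alpha .$$
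The Hessian bound shows that $G=\|\nabla F\|^{1/m}$ has a bounded gradient on $B\setminus\{x^*\}$. Since $G$ is continuous, it is Lipschitz on $B$.

Evaluating $G$ at the vehicle, we get $\|\nabla^2F\|\le C(G+r)^{m-1}$ on $\mathbb D$, and hence $\Omega\le Cr(G+r)^{m-1}$. Since $g=G^m$, there is $M_0\ge1$ such that, once $\nu(t_*)\le\delta_0$,
$$t\ge t_*\ \text{ and }\ g\ge M_0r^m\quad\Longrightarrow\quad t\text{ is regular}.\tag{17}$$

Let $\Lambda=r(G+Lr)^m$ with $L\ge1$. By (8), $|G'|\le Cr$, and so
$$|\Lambda'|/\Lambda\le C/L+Cr^q$$
with $C$ independent of $L$. Fix $L$, and then $t_*$, so that this is at most $1/(2\mu)$ for $t\ge t_*$. We have $|y'|\le Crg\le C\Lambda$ and $\Lambda\ge c$ at time $t_*$. Applying Lemma 1 first to $|\eta|$ and then to $A$ gives
$$|\eta|+A\le C\Lambda\le Cr(g+r^m),\qquad t\ge t_*.\tag{18}$$

**Step 2.** *Absorbing the error term.* Call a time $t\ge t_*$ *far* if $V^\alpha\ge Mr^m$. For large $M$, far times satisfy $g\ge M_0r^m$ and are regular by (17). At such times, (18) gives
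$$\mathcal E\le Crg\le CM^{-1/m}V^{\alpha(1+1/m)}\le CM^{-1/m}V .$$
The last inequality holds because $V$ is bounded and $m\le2\kappa-1$ means $\alpha(1+1/m)\ge1$.

Fix $M$ so large that the error term in (14) is at most $\frac13(V(t_1)+V(t_2))$ on intervals of far times. On such intervals, (14) and (15) give
$$V(t_2)\le2V(t_1)-c\int_{t_1}^{t_2}\Big(V^\alpha+\frac{V^{2\alpha}}{r^m}\Big)dt.\tag{19}$$

**Step 3.** *Capture time.* Since $pm>2\kappa-1$, we can choose $\beta$ with
$$\frac1{pm}<\beta<\frac1{2\kappa-1}.$$
Then $\beta<1$ and $\vartheta:=1-\alpha(1+\beta)>0$.

Fix $s\ge t_*$, and put $r_s=r(s)$ and $v_s=(Mr_s^m)^{1/\alpha}$. Every $t\ge s$ with $V(t)\ge v_s$ is far. Because $X+Y\ge X^{1-\beta}Y^\beta$ for $X,Y\ge0$, the integrand in (19) is at least $V^{1-\vartheta}r_s^{-m\beta}$ for $t\ge s$.

Suppose that $V(t_1)=v\ge2v_s$ at some $t_1\ge s$. By (19), $V$ can then remain above $v/2$ for a time of at most $Cv^\vartheta r_s^{m\beta}$. Starting from $V(s)\le F^*-b_0$, the durations of the successive halvings are bounded by a geometric series. Hence $V<2v_s$ at some time in $[s,s+H(s)]$, where
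$$H(s)=C_2\,r_s^{m\beta}$$
for a constant $C_2$, provided that $s+H(s)<T$. Applying (19) to any later interval on which $V\ge2v_s$ gives
$$V(t)\le4v_s\qquad\text{for }s+H(s)\le t<T.\tag{20}$$

**Step 4.** *Rate and inputs.* The function $r^{1/p}$ is Lipschitz in $t$ and tends to zero at $T$. Since $pm\beta>1$, we have $H(s)=o(r_s^{1/p})$ as $s\to T$. For $s$ near $T$, it follows that
$$s+H(s)<T\qquad\text{and}\qquad r(s+H(s))\ge r_s/2 .$$
By continuity, every $t$ sufficiently near $T$ equals $s+H(s)$ for such an $s$. So (20) yields $V^\alpha\le Cr^m$, and hence $g\le Cr^m$, near $T$.

Assumption 3 now gives the first bound in (6). By (18), $A\le Cr^{m+1}$, so $u_1\le\chi(\nu)+C$. Also $u_2\le3u_1/(2r)$, which gives the last bound.

On the remaining initial interval, $\lambda\ge c$, so these bounds hold there after enlarging $C$. The inequality $u_1\ge\chi(\nu)$ follows from $\lambda\le\nu$. Cases i and ii follow from Section 2.1 and the remarks after Assumption 3. Q.E.D.

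**Proof of Theorem 3.** *Part i.* Suppose that $u_1$ is essentially bounded along a solution for $(P,d)$. Then $x$ is Lipschitz on $[0,T)$, and so is
$$\tilde x(t)=\Big(\big(1+\|x(t)\|^{2\kappa}\big)^{1/(2\kappa)},\,0\Big)^\top .$$
Hence $\tilde d=\dot{\tilde x}-u_1e(\theta)$ is a bounded measurable drift, after modification on a null set. Moreover,
$$F_{P+1}(\tilde x(t))=F_P(x(t))=y(t).$$
Thus $(\tilde x,\theta)$ solves (2) for $(P+1,\tilde d)$ with the same measurements and the same inputs. It is therefore the closed-loop solution for these data. But $\|\tilde x\|\ge1$, which contradicts exactness.

*Part ii.* Write $Q=\nu^{\gamma_1}|u_1|+\nu^{\gamma_2}|u_2|$. Starting from $d_0=0$ and $t_0=0$, we construct drifts $d_n$ with $\|d_n\|\le D$ and increasing times $t_n\to T$. They will satisfy $d_n=d_{n-1}$ on $[0,t_{n-1}]$ and, under $d_n$, $\operatorname{ess\,sup}_{[0,t_n]}Q>n$.

Given $d_{n-1}$ and $t_{n-1}$, choose $s$ with $\max\{t_{n-1},T-1/n\}<s<T$ and
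$$\frac{n^2T^2\,\nu(s)^{2-\gamma_1-\gamma_2}}{(1-\gamma_1)(1-\gamma_2)}<DT\nu(s).\tag{21}$$
This is possible because $\gamma_1+\gamma_2<1$. Let $x(s),\theta(s)$ be the state under $d_{n-1}$. Let $d^\pm$ equal $d_{n-1}$ before $s$ and $\pm De_\perp(\theta(s))$ from $s$ on.

The two resulting solutions agree at $s$ and both tend to $0$. So both satisfy
$$-e_\perp(\theta(s))^\top x(s)=\pm DT\nu(s)+\int_s^Tu_1\sin\big(\theta(t)-\theta(s)\big)\,dt.\tag{22}$$
Suppose that $Q\le n$ almost everywhere on $[s,T)$ for both solutions. Then
$$|\theta(t)-\theta(s)|\le\frac{nT\nu(s)^{1-\gamma_2}}{1-\gamma_2},\qquad \int_s^T|u_1|\,dt\le\frac{nT\nu(s)^{1-\gamma_1}}{1-\gamma_1}.$$
By (21), the right side of (22) is then positive for $d^+$ and negative for $d^-$, while the left side is the same for both. This is impossible.

So one of the two drifts has $\operatorname{ess\,sup}_{[s,t_n]}Q>n$ for some $t_n\in(s,T)$, and we call it $d_n$. By causality, the drift that equals $d_n$ on $[0,t_n]$ for every $n$ makes $Q$ essentially unbounded. Q.E.D.

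**Proof of Proposition 1.** Steps 1–5 of the proof of Theorem 1 use only that $\nu$ is $1/T$-Lipschitz, takes values in $(0,1]$, and starts at $1$. They therefore apply to the clipped function, with constants independent of $\nu_{\min}$. This gives $y>b+h$ and $\lambda\ge\min\{\nu_{\min},h\}$, and hence global existence and bounded inputs.

Choose $\varepsilon'>0$ such that $V\le2\varepsilon'$ implies $\|x-x^*\|\le\varepsilon$, and put $\bar\nu=\nu(\bar t_{\varepsilon'})$. If $\nu_{\min}\le\bar\nu$, clipping has no effect up to time $\bar t_{\varepsilon'}$, and $\lambda\le\bar\nu$ afterwards. The argument of Step 6 then gives $V\le2\varepsilon'$ for all $t\ge\bar t_{\varepsilon'}$. Q.E.D.

## 6. Discussion on PT Source Seeking

*6.1. Driftless case:* The law of [1] cannot converge exactly, even for $f=0$. In its dilated time $\tau$ it reads
$$\frac{dx}{d\tau}=\sqrt\omega\,e(\theta),\qquad \frac{d\theta}{d\tau}=\omega-\frac k\mu(y-z),\qquad \mu\frac{dz}{d\tau}=y-z .$$
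If $x$ converged, then $y-z\to0$ and $d\theta/d\tau\to\omega$. The displacement over a $\tau$-interval of length $\pi/\omega$ would then tend to $2/\sqrt\omega$ in norm, which contradicts convergence.

*6.2. Vanishing drift term:* Theorem 1 covers $f=E\nabla F$ for every $E$ and every $\kappa$, including the case $\kappa\ge2$ excluded in [1]. A global result here requires feedback in the forward velocity. Indeed, take $F=-\|x\|^4$ and $f=-\nabla F$. If $|u_1|\le U$ on $[0,T/2]$, with $U$ independent of the measurements, then
$$\frac{d}{dt}\|x\|\ge4\|x\|^3-U,$$
and distant initial positions escape to infinity before $T/2$.

The floor also supplies the stability and boundedness parts of the property considered in [1]. Suppose that $k_1\|x-x^*\|^{2\kappa}\le F^*-F(x)\le k_2\|x-x^*\|^{2\kappa}$ globally, and let $b=y(0)-\Delta$. Then
$$k_1\|x(t)-x^*\|^{2\kappa}\le k_2\|x(0)-x^*\|^{2\kappa}+\Delta,\qquad t\in[0,T),$$
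whatever the strength of the drift.

*6.3. Nonvanishing drift term:* For the fields $F_P$ and bounded measurable drift, Theorems 2 and 3 give two sharp statements.

- Let $\Gamma\ge1$ be nondecreasing on $[0,T)$. An exact seeker with $u_1=O(\Gamma)$ on every solution exists if and only if $\Gamma$ is unbounded. For sufficiency, choose $\chi$ with $\chi(\nu(t))\le\Gamma(t)$.
- Consider exact seekers with $u_1=O(\nu^{-\varepsilon})$ for every $\varepsilon>0$. The bound $u_2=O(\nu^{-\gamma})$ on every solution is achievable for each $\gamma>1$ and impossible for each $\gamma<1$. For achievability, use Theorem 2.ii with $1<p<\gamma$ and $\chi(s)=1+\ln(1/s)$.

As an example outside the scope of [1], take the flat-topped, decaying field $F=\exp(-\|x\|^4)$ and the drift $f=\|x\|^2x+d(t)$ with $d$ bounded and measurable. Choose $b=y(0)/2$, $m=3$, $\varphi(s)=s^{3/2}$ and $\chi(s)=1+\ln(1/s)$. From every initial position,
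$$\|x\|\le C\nu^{3/2},\qquad u_1\le\ln(1/\nu)+C,\qquad u_2\le C\nu^{-3/2}\big(1+\ln(1/\nu)\big).$$

*6.4. Feasibility:* By Theorem 3, exact convergence under all bounded drifts is incompatible with a bounded forward velocity. Proposition 1 justifies clipping when a tolerance suffices. The resulting input bounds depend on the drift, the field and the initial data, and they may be large. Our analysis assumes exact measurements. Noise, which is known to limit PT algorithms [12], is not covered.

## 7. Conclusion

A unicycle can reach the source exactly in prescribed time, from any position and under any locally bounded drift, if the field is $C^1$ with one critical point and compact superlevel sets and a floor is available. For $C^2$ fields with a power-law peak, an arbitrarily slow divergence of the forward velocity suffices. Some divergence is necessary against bounded measurable drift when the peak value is unknown. For smooth peaks of known order and subpolynomial speed, the critical growth exponent of the angular velocity is $1$.

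Three questions remain open: the borderline exponent $1$ itself, the least angular velocity when $\kappa$ is unknown, and whether bounded speed suffices when the drift is known to vanish at the source.
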